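\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\T}{^{\top}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Orthogonal Group Synchronization under Arbitrary Noise:\\ Sharp Tightness and Landscape Guarantees\\ for Generic Signals}
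\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal group synchronization asks for $n$ orthogonal $d\times d$ matrices, given their pairwise products corrupted by a noise matrix $\Delta$. Its least squares estimator can often be computed by a semidefinite relaxation (SDP) or by the Burer--Monteiro factorization. For fixed $d\ge2$, the known deterministic guarantees stop at $\|\Delta\|\asymp n^{3/4}$, and those that reach $n/\sqrt{\log n}$ need independent noise entries. We show that no assumption on the distribution of the noise is necessary. For \emph{every} matrix $\Delta$ with $\|\Delta\|\le c_\eps n$ whose block rows have norm at most $(1-\eps)n\sqrt{d/(2\log n)}$, the SDP is tight for all but a vanishing fraction of the signals. This holds in every dimension. For each fixed $d$ the constant is sharp, and the Burer--Monteiro landscape is benign up to the same threshold at every rank $p\ge d+2$. The exceptional signals cannot be removed: for worst-case signals the exponent $3/4$ is optimal, and beyond it the problem is NP-hard. On an arbitrary weighted graph with spectral gap $\lambda$, we prove tightness for most signals whenever $\|\Delta\|\le c\lambda/(1+d^{-1}\log n)$; the known worst-case bound is of order $\lambda/\sqrt{nd}$. The proofs replace the leave-one-out technique by concentration of equivariant Lipschitz functions of the signal.
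\end{abstract}

\section{Introduction}

In orthogonal group synchronization, one observes the relative transformations between $n$ unknown orthogonal matrices in the presence of noise:
\[
A_{ij}=G_iG_j\T+\Delta_{ij},\qquad G_1,\dots,G_n\in O(d).
\]
The model contains $\mathbb{Z}_2$-synchronization and angular synchronization~\cite{S11}, and it is a basic step in computer vision and robotics~\cite{RCBL19}. The least squares estimator is NP-hard to compute in general. Nevertheless a semidefinite relaxation, and even local search on a low-rank factorization of it, usually return this estimator exactly at very high noise levels. Explaining such behavior was posed as an open problem in~\cite{BKS14}.

Two kinds of explanation are available, and they are far apart. Fix $d\ge2$ and note that the signal has operator norm $n$. Deterministic conditions, such as that of Ling~\cite{L20}, apply to any noise model but certify tightness only up to $\|\Delta\|\asymp n^{3/4}$. Leave-one-out arguments~\cite{ZB18,L22} reach $\|\Delta\|\asymp n/\sqrt{\log n}$, but they need the noise at one vertex to be independent of the rest. Pairwise measurements are often computed from shared data, so this independence is hard to justify. We study two questions.
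\begin{itemize}
\item For the convex relaxation:
\begin{center}\emph{Is tightness due to the randomness of the noise, or only to its size?}\end{center}
\item For the Burer--Monteiro factorization:
\begin{center}\emph{Does the landscape stay benign under equally large and equally general noise?}\end{center}
\end{itemize}
We prove that size alone suffices in both cases, provided that the noise is not tailored to the signal.

\subsection{Related works and our contribution}

For $d=1$ the candidate optimizer is the signal itself, and Bandeira~\cite{B18} found the sharp threshold under Gaussian noise. For $d\ge2$ the estimator is an implicit function of the noise, which is the main difficulty. Bandeira, Boumal and Singer~\cite{BBS17} gave a deterministic condition for angular synchronization. Ling~\cite[Theorem 3.1]{L20}, the starting point of this paper, proved that the $O(d)$ relaxation is tight if
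\begin{equation}\label{eq:ling}
n\ge \frac{24d\|\Delta\|^2}{n}+4\sqrt{\frac dn}\,\|\Delta\|\max_i\|\Delta_i\|+\max_i\|\Delta_i\T G\|+\|\Delta\|,
\end{equation}
where $\Delta_i\T$ is the $i$th block row of $\Delta$. For Gaussian noise of variance $\sigma^2$ this allows $\sigma\lesssim n^{1/4}d^{-3/4}$. Ling attributed the loss to the dependence between the noise and the estimator, and conjectured the order $\sqrt{n/d}$ up to a logarithm. Zhong and Boumal~\cite{ZB18} reached $\sigma\lesssim\sqrt{n/\log n}$ for angles. Ling~\cite{L22} extended their leave-one-out method to $O(d)$ with $\sigma\lesssim\sqrt n/(d+\sqrt{d\log n})$, and left the removal of a factor $\sqrt d$ open. See also~\cite{Z25} for the high-noise regime of the angular problem.

The landscape of the Burer--Monteiro factorization~\cite{BM03} was analyzed in~\cite{L20} for $p\ge2d+1$. Later criteria~\cite{L23,RW24,L26} use the condition number of the dual certificate, so they presuppose tightness. On a general graph with spectral gap $\lambda$, McRae and Boumal~\cite{MB24} proved tightness for every signal if $\|\Delta\|<\lambda/(2\sqrt{5nd})$, and a benign landscape for $p\ge d+3$ under a similar bound. They observed that this is pessimistic for random noise.

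We keep the noise deterministic and arbitrary, and ask for a guarantee that holds for most signals. This viewpoint is familiar in sparse recovery~\cite{CP09}. Our contributions are the following.
\begin{enumerate}[(i)]
\item On the complete graph we find the distribution-free tightness threshold, with the exact constant for each fixed $d$, and show that the landscape is benign up to it. The Gaussian question of~\cite{L20,L22} is a special case.
\item For worst-case signals we show that the scale $n^{3/4}$ in~\eqref{eq:ling} is optimal, and that no polynomial-time algorithm improves its exponent unless $\mathrm{P}=\mathrm{NP}$.
\item On every weighted graph we replace the factor $\sqrt{nd}$ of~\cite{MB24} by $1+d^{-1}\log n$ for most signals.
\end{enumerate}
The key observation is that the field $\Delta\hG$ felt by the estimator $\hG$ is a Lipschitz function of the signal, and that the global rotational symmetry forces its mean to vanish. We borrow the dual certificate and its rank count from~\cite{BBS17,L20}, and the random tangent direction from~\cite{MB24}, which we use as in~\cite{L23}. Contraction properties of the power iteration go back to~\cite{ZB18}, and a Lipschitz surrogate for the projection also appears in~\cite{Z25}.

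\subsection{Organization of this paper}
Section~\ref{s:prelim} sets up the model and the two optimization methods. Section~\ref{s:main} states the results, and Section~\ref{s:proof} proves them.

\subsection{Notation}
We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, $\lag X,Y\rag=\Tr(XY\T)$, and $\sym X=(X+X\T)/2$. A matrix or vector $X$ with $nd$ rows has blocks $X_1,\dots,X_n$ of $d$ rows each. The only exception is $\Delta$, for which $\Delta_i\in\RR^{nd\times d}$ is the $i$th block column. If the blocks of $X$ are square, $D_X$ is the block-diagonal matrix that they form. All blocks of $Z\in\RR^{nd\times d}$ equal $I_d$. Lipschitz constants refer to Frobenius norms, and $a\lesssim b$ means $a\le Cb$ for a constant $C$, which is absolute unless stated otherwise.

The orthogonal polar factor of an invertible matrix $X$ is $\PP(X)$. By a theorem of Li~\cite{Li95},
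\begin{equation}\label{eq:polar}
\|\PP(X)-\PP(X')\|\le\frac{2\|X-X'\|}{\sigma_{\min}(X)+\sigma_{\min}(X')},
\end{equation}
and the same inequality holds with $\|\cdot\|_F$ on both sides.

\section{Preliminaries}\label{s:prelim}

\subsection{The model of group synchronization}
Let $w_{ij}=w_{ji}\ge0$ be the weights of a connected graph on $n\ge2$ vertices. Let $L$ be its Laplacian, $\lambda>0$ the second smallest eigenvalue of $L$, and $\cL=L\otimes I_d$. We observe the matrix $A$ with blocks
\[
A_{ij}=w_{ij}G_iG_j\T+\Delta_{ij},
\]
where $\Delta\in\RR^{nd\times nd}$ is a \emph{fixed} symmetric matrix with $\Delta_{ii}=0$. It need not be supported on the edges, so a measurement that is a pure outlier can be described by $w_{ij}=0$. The \emph{complete graph} is the case $w_{ij}\equiv1$, where $A=GG\T+\Delta$ and $\lambda=n$.

The signal is called \emph{generic} if $G_1,\dots,G_n$ are independent and Haar distributed on $O(d)$. For $d\ge2$ our proofs work conditionally on the determinants, so Haar measure on $SO(d)$ is allowed too. Given a confidence parameter $t\ge0$, we set
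\[
\rho:=\max_i\|\Delta_i\|\le\|\Delta\|,\qquad \ell:=1+\frac{\log n+t}{d}.
\]
With $f(S):=\lag A,SS\T\rag$, the least squares estimator solves
\begin{equation}\label{eq:P}
\max_{S\in O(d)^n}f(S).\tag{P}
\end{equation}

\subsection{Convex relaxation}
The semidefinite relaxation of~\eqref{eq:P} is
\begin{equation}\label{eq:SDP}
\max\ \lag A,X\rag\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=I_d.\tag{SDP}
\end{equation}
It is \emph{tight} if its maximizer is unique and equals $\hG\hG\T$ with $\hG\in O(d)^n$. In that case $\hG$ is the solution of~\eqref{eq:P}, unique up to a right orthogonal factor.

\subsection{Low-rank optimization}
For $p\ge d$ let $\St(d,p)=\{Q\in\RR^{d\times p}:QQ\T=I_d\}$. The Burer--Monteiro program is
\begin{equation}\label{eq:BM}
\max_{S\in\St(d,p)^n}f(S).\tag{BM}
\end{equation}
To a feasible $S$ we attach a block-diagonal multiplier $\Lambda(S)$ and a certificate $\cC(S)$:
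\[
\Lambda(S)_{ii}=\sym\big((AS)_iS_i\T\big),\qquad \cC(S)=\Lambda(S)-A.
\]
Note that $\Tr\Lambda(S)=f(S)$. The point $S$ is \emph{critical} if $\cC(S)S=0$. It is \emph{second-order critical} if, in addition, $\lag\cC(S),\dot S\dot S\T\rag\ge0$ whenever all $S_i\dot S_i\T$ are skew-symmetric. Local maximizers are second-order critical. The landscape is \emph{benign} if the SDP is tight and every second-order critical point satisfies $SS\T=\hG\hG\T$.

We use the standard duality criterion~\cite[Proposition 5.1]{L20}: if $\hG\in O(d)^n$ is critical and $\cC(\hG)$ is positive semidefinite of rank $(n-1)d$, then the SDP is tight with solution $\hG\hG\T$. All these notions are preserved by the change of variables $A\mapsto D_R\T AD_R$, $S\mapsto D_R\T S$ with $R\in O(d)^n$.

\section{Main theorems}\label{s:main}

\subsection{Tightness of the SDP relaxation}

Our first theorem involves only two norms of the noise.

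\begin{theorem}[Tightness under arbitrary noise]\label{thm:main}
For each $\eps\in(0,1)$ there are constants $c_\eps,C_\eps>0$ with the following property. Consider the complete graph, any $d\ge1$, and $0\le t\le nd$. Let $\Delta$ be any noise matrix with
\begin{equation}\label{eq:main}
\|\Delta\|\le c_\eps n,\qquad \rho\sqrt{\frac{2(\log n+t)}{d}}\le(1-\eps)n.
\end{equation}
For a generic signal, with probability at least $1-e^{-t}$, the SDP is tight and its factor can be chosen so that $\max_i\|\hG_i-G_i\|\le C_\eps\rho\sqrt\ell/n$.
\end{theorem}

In particular $\|\Delta\|\le cn/\sqrt\ell$ is sufficient. The next theorem shows that~\eqref{eq:main} is sharp, including the constant, for each fixed $d$, and that it has the optimal order for $d\ge\log n$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Consider the complete graph.
\begin{enumerate}[(a)]
\item Fix $d\ge1$ and $\eps>0$. For large $n$ there is a noise matrix with $\|\Delta\|=O(n/\sqrt{\log n})$ and $\rho\sqrt{2d^{-1}\log n}\le(1+\eps)n$ such that, for a generic signal, with probability $1-o(1)$ no maximizer of~\eqref{eq:SDP} has rank $d$.
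\item There is an absolute constant $C$ such that, for all $n\ge3$ and $d\ge1$, some noise matrix with $\|\Delta\|\le Cn$ destroys tightness for every signal.
\end{enumerate}
\end{theorem}

For fixed $d$, condition~\eqref{eq:ling} holds when $\|\Delta\|$ and $\max_i\|\Delta_i\T G\|$ are below a small multiple of $n^{3/4}$. One might hope to improve this for all signals. That is impossible.

\begin{theorem}[Worst-case signals]\label{thm:hard}
Fix $d\ge2$. Consider $A=ZZ\T+\Delta$ and put $\nu=\|\Delta\|+\max_i\|\Delta_i\T Z\|$.
\begin{enumerate}[(a)]
\item For infinitely many $n$ there are instances with $\nu=O(n^{3/4})$ on which the SDP is not tight.
\item For every $\eps>0$, it is NP-hard to compute the value of~\eqref{eq:P} to additive error $1$ on rational instances with $\nu\le n^{3/4+\eps}$.
\end{enumerate}
\end{theorem}

By conditioning, Theorem~\ref{thm:main} applies to any random noise that is independent of the signal. Some dependence is tolerated as well.

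\begin{corollary}[Random noise]\label{cor:random}
Consider the complete graph and a generic signal.
\begin{enumerate}[(a)]
\item Let $\Delta=\sigma W$ be independent of $G$. Suppose that, with probability $1-o(1)$, we have $\|W\|\le K\sqrt{nd}$ and all block rows of $W$ have norm at most $(1+o(1))\sqrt{nd}$. Then the SDP is tight with probability $1-o(1)$ if
\[
\sigma\le\min\Big\{\frac{c_{\eps/2}}{K}\sqrt{\frac nd},\ (1-\eps)\sqrt{\frac{n}{2\log n}}\Big\}.
\]
\item Let $\Delta$ depend on $G$ in any way, with mutual information $I(G;\Delta)$, and satisfy~\eqref{eq:main} almost surely for some fixed $0<t\le nd$. Then tightness fails with probability at most $(I(G;\Delta)+\log2)/t$.
\end{enumerate}
\end{corollary}

Part (a) covers standard Gaussian noise in every dimension, and in that case the signal may be arbitrary. For fixed $d$ it also covers Wigner noise with a finite fourth moment. It even covers noise with no randomness, such as a symmetric Hadamard matrix with its diagonal blocks removed.

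We now turn to general graphs.

\begin{theorem}[Tightness on every graph]\label{thm:graph}
There are absolute constants $c,C>0$ with the following property. Consider any connected weighted graph, any $d\ge1$ and $t\ge0$, and any noise matrix with
\[
\|\Delta\|\le c\lambda/\ell.
\]
For a generic signal, with probability at least $1-e^{-t}$, the SDP is tight and its factor can be chosen so that $\max_i\|\hG_i-G_i\|\le C\ell\|\Delta\|/\lambda$.
\end{theorem}

For $d\ge\log n$ and $t=d$, the noise may be a constant fraction of the spectral gap. For small $d$, we do not know whether $\ell$ can be replaced by $\sqrt\ell$ on all graphs.

\subsection{Optimization landscape of the Burer--Monteiro approach}

\begin{theorem}[Benign landscape under arbitrary noise]\label{thm:bm}
The constants above can be chosen so that, for a generic signal, the landscape of~\eqref{eq:BM} is benign with probability at least $1-e^{-t}$ in each of the following cases.
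\begin{enumerate}[(a)]
\item The assumptions of Theorem~\ref{thm:main} hold, $\|\Delta\|\le c_\eps n/d^2$, and $p\ge d+2$.
\item The graph is arbitrary, $p\ge d+3$, and $\displaystyle\|\Delta\|\le c\,\frac{p-d-2}{p}\cdot\frac{\lambda}{\ell}$.
\end{enumerate}
\end{theorem}

For fixed $d$, the extra assumption in (a) only changes the constant $c_\eps$. In view of Theorem~\ref{thm:sharp}, the SDP and its factorization with two additional columns therefore have the same sharp distribution-free threshold.

\section{Proofs}\label{s:proof}

\subsection{The roadmap of the proof}

The argument has four parts.
\begin{enumerate}[(a)]
\item A Lipschitz function of the signal that transforms covariantly under global rotations is small (Proposition~\ref{prop:conc}).
\item On the complete graph, a truncated version of the optimality equations has a Lipschitz solution. By (a), the truncations are inactive (Proposition~\ref{prop:complete}).
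\item On a general graph we increase the noise in small steps. At each step, (a) upgrades a weak regularity bound on the estimator to a strong one (Proposition~\ref{prop:graph}).
\item The landscape results follow deterministically from (b) and (c). The negative results come from explicit constructions.
\end{enumerate}
For $d\ge2$ we condition on the determinants of the $G_i$. Then $G$ is uniform on a connected component $\cM$ of $O(d)^n$. A set $\Omega\subseteq\cM$ is \emph{invariant} if $\Omega Q=\Omega$ for all $Q\in SO(d)$.

\begin{proposition}[Equivariant concentration]\label{prop:conc}
Let $d\ge2$, let $\Omega\subseteq\cM$ be closed and invariant, and let $F:\Omega\to\RR^{md\times d}$ be $K$-Lipschitz. Assume that one of the following holds for all $G\in\Omega$ and $Q\in SO(d)$:
\begin{enumerate}[(i)]
\item $F(GQ)=F(G)Q$;
\item $d\ge3$, the blocks $F_j$ are skew-symmetric, and $F_j(GQ)=Q\T F_j(G)Q$.
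\end{enumerate}
Fix $\omega\in\RR^m$. Outside an event of probability $e^{-5d\ell}$, every $G\in\Omega$ satisfies
\[
\Big(\sum_j\omega_j^2\|F_j(G)\|^2\Big)^{1/2}\lesssim K\big(\|\omega\|+\sqrt\ell\,\|\omega\|_\infty\big).
\]
In particular, any single block obeys $\|F_j(G)\|\lesssim K\sqrt\ell$ outside such an event.
\end{proposition}

\begin{proposition}[Complete graph]\label{prop:complete}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-e^{-t}$ there is a critical point $\hG\in O(d)^n$ such that
\[
\Lambda(\hG)\succeq\frac{\eps n}{8}I,\qquad\|\hG-G\|^2\le\|\Delta\|,\qquad\max_i\|\hG_i-G_i\|\le C_\eps\rho\sqrt\ell/n.
\]
\end{proposition}

\begin{proposition}[General graphs]\label{prop:graph}
There is an absolute constant $C_1$ such that the following holds with $\eta=C_1\ell\|\Delta\|/\lambda$. Under the assumptions of Theorem~\ref{thm:graph}, with probability at least $1-e^{-t}$ there is a critical point $\hG\in O(d)^n$ such that $\max_i\|\hG_i-G_i\|\le\eta$ and
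\[
(1-8\eta)\cL\preceq D_{\hG}\T\,\cC(\hG)\,D_{\hG}\preceq(1+8\eta)\cL.
\]
\end{proposition}

\begin{proof}[\bf Proof of Theorems~\ref{thm:main} and~\ref{thm:graph}]
In Proposition~\ref{prop:complete} we have $\Lambda(\hG)-\Delta\succ0$ once $c_\eps<\eps/8$. Hence $\cC(\hG)=\Lambda(\hG)-\Delta-GG\T$ has at least $(n-1)d$ positive eigenvalues. The other $d$ vanish because $\cC(\hG)\hG=0$. In Proposition~\ref{prop:graph} we have $8\eta<1$ for small $c$, so $\cC(\hG)$ is again positive semidefinite of rank $(n-1)d$. The duality criterion applies in both cases.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conc}}

There is an absolute $c_0>0$ such that every $K$-Lipschitz function $g:\cM\to\RR$ satisfies
\begin{equation}\label{eq:levy}
\Pr(g>\E g+Ks)\le e^{-c_0ds^2},\qquad s\ge0.
\end{equation}
For $d\ge3$ this is~\cite[Theorem 5.17]{M19}. For $d=2$ it follows by tensorizing the logarithmic Sobolev inequality on the circle.

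By Kirszbraun's theorem, $F$ has a $K$-Lipschitz extension $\widetilde F$ to $\cM$, with skew-symmetric blocks in case (ii). Average it over the Haar measure of $SO(d)$:
\[
\overline F(G)=\int\widetilde F(GQ)Q\T\,dQ\ \text{ in case (i)},\qquad \overline F_j(G)=\int Q\widetilde F_j(GQ)Q\T\,dQ\ \text{ in case (ii)}.
\]
The map $\overline F$ is $K$-Lipschitz and equals $F$ on $\Omega$. It also has mean zero. Indeed, $GQ$ has the same law as $G$; moreover $\int Q\,dQ=0$ for $d\ge2$, and $\int Q\Theta Q\T dQ=0$ for skew-symmetric $\Theta$ when $d\ge3$.

Apply~\eqref{eq:levy} to $u\T\overline F_jv$, with $u,v$ in a $1/4$-net of the unit sphere of size at most $9^d$. This gives $\Pr(\|\overline F_j\|>2Ks)\le81^de^{-c_0ds^2}$, so $\E\|\overline F_j\|^2\lesssim K^2$. The function $(\sum_j\omega_j^2\|\overline F_j\|^2)^{1/2}$ therefore has mean $O(K\|\omega\|)$, and it is $K\|\omega\|_\infty$-Lipschitz. Apply~\eqref{eq:levy} to it with $s=\sqrt{5\ell/c_0}$. \qed

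\subsection{Proof of Proposition~\ref{prop:complete}}

Put $\delta=\|\Delta\|/n$. In this subsection the implicit constants depend only on $\eps$, and $\delta\le c_\eps$ is small relative to all of them.

\paragraph{Step 1: the linear term.}
For a unit vector $v$, the vectors $G_jv$ are independent and uniform on the sphere. The $2k$th moment of one coordinate is $(2k-1)!!/(d(d+2)\cdots(d+2k-2))$, so $\E e^{\lag a,G_jv\rag}\le e^{\|a\|^2/(2d)}$. Hence, for unit $u$ and $v$,
\[
\Pr\big(u\T\Delta_i\T Gv>\rho s\big)\le e^{-ds^2/2}.
\]
Take a union bound over $i$ and over $u,v$ in an $\eps/8$-net of size at most $(17/\eps)^d$. With probability at least $1-e^{-t}/2$,
\begin{equation}\label{eq:linear}
\max_i\|\Delta_i\T G\|\le\frac{\rho}{1-\eps/4}\Big(\sqrt{\frac{2(\log n+t)}{d}}+O(1)\Big)\le\Big(1-\frac\eps2\Big)n,
\end{equation}
where we used~\eqref{eq:main} and $\rho\le\delta n$. If $d=1$, the choice $\hG=G$ now proves the proposition. From here on let $d\ge2$.

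\paragraph{Step 2: a truncated fixed point.}
Let $\Pi_r$ truncate singular values at $r$. It is the Frobenius projection onto the convex set $\{X:\|X\|\le r\}$, so it is $1$-Lipschitz. It also commutes with orthogonal multiplications. For $Y\in\RR^{nd\times d}$ define
\[
H=\frac{\Delta(G+Y)}{n},\quad \overline H_i=\Pi_{1-\eps/4}H_i,\quad \overline Y=\Pi_{\sqrt{\delta n}}Y,\quad B=\frac{\overline Y\T\overline Y}{2n},
\]
and, with $\varphi(X)=\PP(I+X)-I$,
\[
\Phi_G(Y)_i=\PP\big(G_i(I-B)+\overline H_i\big)-G_i=G_i\,\varphi(X_i),\qquad X_i=G_i\T\overline H_i-B.
\]
Since $\|B\|\le\delta/2$, we have $\|X_i\|\le1-\eps/8$. On this ball, \eqref{eq:polar} shows that $\varphi$ is $(8/\eps)$-Lipschitz and that $\|\varphi(X)\|\le2\|X\|$. For two pairs $(G,Y)$ and $(G',Y')$,
\begin{equation}\label{eq:HB}
\|H-H'\|_F\le\delta\big(\|G-G'\|_F+\|Y-Y'\|_F\big),\qquad\sqrt n\,\|B-B'\|_F\le\sqrt\delta\,\|Y-Y'\|_F.
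\end{equation}
Thus $\Phi_G$ is a contraction of $\RR^{nd\times d}$, and it has a unique fixed point $Y=Y(G)$. By uniqueness, $Y(GQ)=Y(G)Q$. From now on $H$ and $B$ are evaluated at the fixed point.

For two signals we have
\begin{align*}
Y_i-Y_i'&=(G_i-G_i')\varphi(X_i)+G_i'\big(\varphi(X_i)-\varphi(X_i')\big),\\
X_i-X_i'&=(G_i-G_i')\T\overline H_i+(G_i')\T(\overline H_i-\overline H_i')-(B-B').
\end{align*}
Consequently
\begin{equation}\label{eq:block}
\|Y_i-Y_i'\|_F\lesssim\big(\|\overline H_i\|+\delta\big)\|G_i-G_i'\|_F+\|H_i-H_i'\|_F+\|B-B'\|_F.
\end{equation}
Summing squares and using~\eqref{eq:HB} gives $\|Y-Y'\|_F\lesssim\|G-G'\|_F+\sqrt\delta\|Y-Y'\|_F$. So $Y$ is $O(1)$-Lipschitz on $\cM$, and $H$ is $O(\delta)$-Lipschitz.

Apply Proposition~\ref{prop:conc}(i) to $H$, and note that $\|Y_j\|\le2\|H_j\|+\delta$. For each fixed $\omega\in\RR^n$, outside an event of probability $e^{-5d\ell}$,
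\begin{equation}\label{eq:weighted}
\Big(\sum_j\omega_j^2\big(\|H_j\|^2+\|Y_j\|^2\big)\Big)^{1/2}\lesssim\delta\big(\|\omega\|+\sqrt\ell\,\|\omega\|_\infty\big).
\end{equation}
Take $\omega_j\equiv1$. Since $\ell\le2n$, we get $\|Y\|\lesssim\delta\sqrt n$. Therefore
\begin{equation}\label{eq:Yop}
\|Y\|\le\sqrt{\delta n},\qquad\text{that is,}\qquad\overline Y=Y.
\end{equation}

\paragraph{Step 3: the nonlinear term.}
We claim that for each fixed unit vector $a\in\RR^{nd}$, outside an event of probability $3e^{-5d\ell}$,
\begin{equation}\label{eq:aY}
\|a\T Y\|\lesssim\sqrt{\delta\ell}.
\end{equation}
Let $J=\{j:\|a_j\|>\ell^{-1/2}\}$, so that $|J|\le\ell$. By Cauchy--Schwarz and~\eqref{eq:weighted} with $\omega=1_J$,
\[
\Big\|\sum_{j\in J}a_j\T Y_j\Big\|\lesssim\delta\sqrt\ell.
\]
For the other blocks, consider the closed invariant set
\[
\Omega=\Big\{G\in\cM:\ \sum_{j\notin J}\|a_j\|^2\|H_j\|^2\le\delta\Big\}.
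\]
By~\eqref{eq:weighted} with $\omega_j=\|a_j\|1_{j\notin J}$, its complement has probability at most $e^{-5d\ell}$. For $G,G'\in\Omega$, inequalities~\eqref{eq:block} and~\eqref{eq:HB} together with Cauchy--Schwarz give
\[
\sum_{j\notin J}\|a_j\|\,\|Y_j-Y_j'\|_F\lesssim\sqrt\delta\,\|G-G'\|_F+\|H-H'\|_F+\sqrt n\,\|B-B'\|_F\lesssim\sqrt\delta\,\|G-G'\|_F.
\]
Hence the $d\times d$ matrix $e_1\sum_{j\notin J}a_j\T Y_j$ is $O(\sqrt\delta)$-Lipschitz on $\Omega$. Proposition~\ref{prop:conc}(i) bounds its norm by $O(\sqrt{\delta\ell})$, which proves~\eqref{eq:aY}.

Use~\eqref{eq:aY} for the directions of all vectors $\Delta_iu$, with $u$ in a $1/2$-net of size at most $5^d$. Since $\rho\sqrt\ell\le2n$ by~\eqref{eq:main}, we obtain
\begin{equation}\label{eq:nonlinear}
\max_i\|\Delta_i\T Y\|\le O(\rho\sqrt{\delta\ell})\le\frac{\eps n}{4}.
\end{equation}
Steps 2 and 3 discard at most $1+3n5^d\le e^{4d\ell}$ events, of total probability at most $e^{-d\ell}\le e^{-t}/2$. Thus \eqref{eq:linear}, \eqref{eq:Yop} and~\eqref{eq:nonlinear} hold together with probability at least $1-e^{-t}$. On this event $\overline H_i=H_i$ for all $i$.

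\paragraph{Step 4: the fixed point is critical.}
Put $\hG=G+Y\in O(d)^n$ and $M=I-B\succ0$. Expanding $Y\T Y$ shows that $M=\sym(\hG\T G)/n$. The fixed point equation is a polar decomposition in each block:
\begin{equation}\label{eq:fixed}
nGM+\Delta\hG=\Lambda\hG,
\end{equation}
where $\Lambda$ is block-diagonal and symmetric, and $\Lambda\succeq(\eps n/8)I$. Multiplying by $\hG\T$ shows that $\hG\T GM$ is symmetric. Write $\hG\T G/n=M+\Theta$ with $\Theta$ skew-symmetric. Then $\Theta M+M\Theta=0$, which forces $\Theta=0$ because $M\succ0$. So $nM=G\T\hG$, and~\eqref{eq:fixed} reads $A\hG=\Lambda\hG$. Thus $\hG$ is critical and $\Lambda(\hG)=\Lambda$.

The second assertion of the proposition is~\eqref{eq:Yop}. For the third, \eqref{eq:Yop} gives
\[
\|Y_i\|\le2\|H_i\|+\|Y\|^2/n\le2\|H_i\|+\sqrt\delta\max_j\|Y_j\|,
\]
and $\max_i\|H_i\|\lesssim\rho\sqrt\ell/n$ by~\eqref{eq:linear} and~\eqref{eq:nonlinear}. \qed

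\subsection{Proof of Proposition~\ref{prop:graph}}

Rescale so that $\lambda=1$, and put $\delta=\|\Delta\|$. In the variables $E=D_G\T\Delta D_G$ and $S=D_G\T\hG$, problem~\eqref{eq:P} is the minimization of $\lag\cL-E,SS\T\rag$ over $O(d)^n$. The certificate becomes $\cC=\cL-E-V+N$, where $V$ and $N$ are block-diagonal with
\[
V_{ii}=\frac12\sum_jw_{ij}(S_i-S_j)(S_i-S_j)\T,\qquad N_{ii}=\sym\big((ES)_iS_i\T\big).
\]
Call $S$ \emph{normalized} if $\overline S=n^{-1}\sum_iS_i$ is symmetric positive semidefinite. This can always be arranged by a right orthogonal factor.

For a matrix or vector $X$ with $nd$ rows, let $\|X\|_\cH^2=\lag\cL+I,XX\T\rag$. Let $\beta(X)$ be the least $\beta\ge0$ such that
\[
\frac12\sum_{i,j}w_{ij}\|X_i-X_j\|^2x_i^2\le\beta^2\,x\T(L+I)x\qquad\text{for all }x\in\RR^n.
\]
Then $\beta$ is a seminorm and $\beta(X)\le\|X\|_\cH$. We measure regularity by
\[
\eta(S,E)=\max_i\|S_i-I\|+\beta(S)+\max_i\|(ES)_i\|+\|E\|,
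\]
and we set $\eta_0=1/100$.

\begin{lemma}\label{lem:stab}
Let $S$ be a normalized critical point for $E$, with $\eta=\eta(S,E)\le\eta_0$.
\begin{enumerate}[(a)]
\item We have $(1-8\eta)\cL\preceq D_S\T\cC D_S\preceq(1+8\eta)\cL$. In particular $S$ is a global minimizer.
\item If $\|E'\|\le\eta_0$ and $S'$ is a normalized global minimizer for $E'$, then $\|S'-S\|_\cH\le20\|(E'-E)S\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x\in\RR^{nd}$. The definition of $\beta$, applied to the vector $(\|x_i\|)_i$, gives
\[
\frac12\sum_{i,j}w_{ij}\|S_i-S_j\|^2\|x_i\|^2\le\beta(S)^2\|x\|_\cH^2.
\]
Therefore
\begin{equation}\label{eq:form}
|x\T(\cC-\cL)x|\le\eta\|x\|_\cH^2,\qquad\|D_Sx-x\|_\cH\le\eta\|x\|_\cH.
\end{equation}
The second bound uses the identity $(S_i-I)x_i-(S_j-I)x_j=(S_i-S_j)x_i+(S_j-I)(x_i-x_j)$. Together the two bounds yield
\[
|x\T(D_S\T\cC D_S-\cL)x|\le\big(\eta(1+\eta)^2+2\eta+\eta^2\big)\|x\|_\cH^2\le4\eta\|x\|_\cH^2.
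\]
Both $D_S\T\cC D_S$ and $\cL$ annihilate $Z$, and $\|x\|_\cH^2\le2x\T\cL x$ when $Z\T x=0$. This proves (a).

(b) Let $U=S'-S$, and write $X_\perp=X-Z\overline X$, where $\overline X$ is the average block. We have $n\overline S^2=nI-S_\perp\T S_\perp$, and likewise for $S'$. Subtracting,
\[
n\big(\overline{S'}\,\overline U+\overline U\,\overline S\big)=-(S'_\perp)\T U_\perp-U_\perp\T S_\perp.
\]
Take the inner product with $\overline U$. Since $\overline{S'}\succeq0$, $\overline S\succeq(1-\eta_0)I$ and $\|S_\perp\|,\|S'_\perp\|\le\sqrt n$, we get $(1-\eta_0)\sqrt n\,\|\overline U\|_F\le2\|U_\perp\|_F$. Hence $\|U\|_F^2\le6\|U_\perp\|_F^2$, and so $\|U\|_\cH^2\le7\lag\cL,UU\T\rag$. Now use~\eqref{eq:form}, then $\cC S=0$, then the optimality of $S'$:
\begin{align*}
\big(\tfrac17-\eta_0\big)\|U\|_\cH^2&\le\lag\cC,UU\T\rag=\lag\cL-E,S'(S')\T-SS\T\rag\\
&\le\lag E'-E,S'(S')\T-SS\T\rag\le2\|(E'-E)S\|_F\|U\|_F+2\eta_0\|U\|_F^2.
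\end{align*}
Rearranging proves (b).
\end{proof}

The next lemma is a discrete form of the classical Caccioppoli inequality.

\begin{lemma}\label{lem:cacc}
Let $L$ be the Laplacian of any nonnegative symmetric weights $w_{ij}$. Let $\phi_1,\dots,\phi_n$ be Euclidean vectors with $\|\phi_i\|\le a$ and $\lag\phi_i,\sum_jL_{ij}\phi_j\rag\le a^2$ for all $i$. Then for all $x\in\RR^n$,
\[
J:=\frac12\sum_{i,j}w_{ij}\|\phi_i-\phi_j\|^2x_i^2\le4a^2x\T(L+I)x.
\]
\end{lemma}

\begin{proof}
We have $x_i^2\phi_i-x_j^2\phi_j=\frac12(x_i^2+x_j^2)(\phi_i-\phi_j)+\frac12(x_i^2-x_j^2)(\phi_i+\phi_j)$. Summation by parts and Cauchy--Schwarz give
\[
a^2\|x\|^2\ge\frac12\sum_{i,j}w_{ij}\lag x_i^2\phi_i-x_j^2\phi_j,\phi_i-\phi_j\rag\ge J-2a\sqrt{J\,x\T Lx}\ge\frac J2-2a^2x\T Lx.\qedhere
\]
\end{proof}

\begin{lemma}[Regularity improves itself]\label{lem:improve}
Let $d\ge2$ and $\|\Delta\|\le\delta$. Let $\Omega$ be the set of $G\in\cM$ for which there is a normalized critical point $S$ with $\eta(S,E)\le\eta_0$. Outside an event of probability $3n^2e^{-5d\ell}$, every $G\in\Omega$ satisfies $\eta(S,E)\le C_1\delta\ell$, where $C_1$ is an absolute constant.
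\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stab}, the point $S=S(G)$ is unique for $G\in\Omega$. The set $\Omega$ is closed by compactness. It is invariant, with $S_i(GQ)=Q\T S_i(G)Q$. Put $H=\Delta D_GS$. Then $H(GQ)=H(G)Q$ and $\|H_i\|=\|(ES)_i\|$. For $G,G'\in\Omega$,
\[
(E'-E)S=(D_{G'}-D_G)\T H+D_{G'}\T\Delta(D_{G'}-D_G)S,
\]
so Lemma~\ref{lem:stab}(b) gives
\begin{equation}\label{eq:lipS}
\|S'-S\|_\cH\le20\big(\max_i\|H_i\|+\|\Delta\|\big)\|G'-G\|_F.
\end{equation}
Thus $S$ is $1$-Lipschitz on $\Omega$, and $H$ is $2\delta$-Lipschitz. By Proposition~\ref{prop:conc}(i), after discarding $n$ events we may assume that $G$ lies in the closed invariant set
\[
\Omega'=\{G\in\Omega:\max_i\|H_i\|\le C\delta\sqrt\ell\}.
\]
By~\eqref{eq:lipS}, the map $S$ is $O(\delta\sqrt\ell)$-Lipschitz from $\Omega'$ into the norm $\|\cdot\|_\cH$. It remains to bound $\max_i\|S_i-I\|$ and $\beta(S)$.

\emph{The case $d\ge3$.} Let $\phi_i=(L^+)^{1/2}e_i$, where $L^+$ is the pseudoinverse. By Cauchy--Schwarz, every $X$ satisfies $\|X_i-X_j\|_F\le\|\phi_i-\phi_j\|\,\|X\|_\cH$. Let $\Theta_i=(S_i-S_i\T)/2$. Applying Proposition~\ref{prop:conc}(ii) on $\Omega'$ to each $\Theta_i$ and each $\Theta_i-\Theta_j$, we find
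\[
\|\Theta_i\|\lesssim\delta\ell,\qquad\|\Theta_i-\Theta_j\|\lesssim\delta\ell\,\|\phi_i-\phi_j\|.
\]
Orthogonality gives $S_i-I=\Theta_i-\frac12(S_i-I)\T(S_i-I)$. Since $\|S_i-I\|\le\eta_0$, it follows that $\|S_i-I\|\le2\|\Theta_i\|$ and $\|S_i-S_j\|\le2\|\Theta_i-\Theta_j\|$. Finally, $\|\phi_i\|\le1$ and $\lag\phi_i,\sum_jL_{ij}\phi_j\rag=(LL^+)_{ii}\le1$. Lemma~\ref{lem:cacc} now gives $\beta(S)\lesssim\delta\ell$.

\emph{The case $d=2$.} Here $S_i$ is a rotation by an angle $\theta_i$ with $|\theta_i|\le2\eta_0$. Symmetry does not center these angles, so we use a maximum principle. Criticality means that $((\cL-E)S)_iS_i\T$ is symmetric, whence
\begin{equation}\label{eq:sin}
\Big|\sum_jw_{ij}\sin(\theta_i-\theta_j)\Big|\le\|H_i\|.
\end{equation}
Let $\psi_i=|\theta_i|+\theta_i^2$ and $g_i=\operatorname{sign}(\theta_i)+2\theta_i\in[-2,2]$. Then
\[
\psi_j-\psi_i\ge g_i(\theta_j-\theta_i)+(\theta_j-\theta_i)^2\ge g_i\sin(\theta_j-\theta_i),
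\]
so $(L\psi)_i\le2\|H_i\|$. Let $T=\frac12\log n\le\ell$. The matrices $e^{-sL}$ are stochastic, and $\psi=e^{-TL}\psi+\int_0^Te^{-sL}L\psi\,ds$. Since $\lambda=1$, for each $k$ we obtain
\[
\psi_k\le\frac{2\|\psi\|}{\sqrt n}+2\sum_j\omega_j^2\|H_j\|,\qquad\omega_j^2:=\int_0^T(e^{-sL})_{kj}\,ds.
\]
Lemma~\ref{lem:stab}(b), applied at the noiseless solution $Z$, gives $\|\psi\|\lesssim\|S-Z\|_F\le20\|EZ\|_F\lesssim\delta\sqrt n$. Also $\|\omega\|^2=T$ and $\omega_j^2\le T/n+1\le2$. By Cauchy--Schwarz and Proposition~\ref{prop:conc}(i), the sum is $O(\sqrt T\cdot\delta\sqrt\ell)$. After discarding $n$ more events, we conclude that $\max_k|\theta_k|\lesssim\delta\ell$.

Now apply Lemma~\ref{lem:cacc} to the scalars $\theta_i$ and the weights
\[
w_{ij}'=w_{ij}\frac{\sin(\theta_i-\theta_j)}{\theta_i-\theta_j}\in[w_{ij}/2,\,w_{ij}].
\]
By~\eqref{eq:sin}, its hypothesis holds with $a=O(\delta\ell)$. Since $\|S_i-S_j\|\le|\theta_i-\theta_j|$, we get $\beta(S)\lesssim\delta\ell$.
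\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:graph}]
By Lemma~\ref{lem:stab}(a), it suffices to find a normalized critical point with $\eta(S,E)\le C_1\delta\ell$. If $d=1$, take $S=Z$. Hoeffding's inequality gives $\max_i|\Delta_i\T G|\le\delta\sqrt{2\ell}$ with probability at least $1-e^{-t}$, and then $\eta(Z,E)\le3\delta\ell$.

Let $d\ge2$ and $m=\lceil\sqrt{nd}\,\rceil$. Apply Lemma~\ref{lem:improve} to each matrix $k\Delta/m$ with $1\le k\le m$. Since $3n^2m\le e^{4d\ell}$, the exceptional events have total probability at most $e^{-d\ell}\le e^{-t}$. Fix $G$ outside them. We show by induction on $k$ that the noise $E^{(k)}=kE/m$ has a normalized critical point $S^{(k)}$ with $\eta(S^{(k)},E^{(k)})\le C_1\delta\ell$.

For $k=0$ take $S^{(0)}=Z$. Given $S^{(k)}$, let $S^{(k+1)}$ be a normalized global minimizer for $E^{(k+1)}$. It is critical, and Lemma~\ref{lem:stab}(b) gives
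\[
\|S^{(k+1)}-S^{(k)}\|_\cH\le20\,\frac{\delta}{m}\sqrt{nd}\le20\delta.
\]
Each of the four terms of $\eta$ therefore increases by $O(\delta)$. Hence $\eta(S^{(k+1)},E^{(k+1)})\le C_1\delta\ell+O(\delta)\le\eta_0$ if $c$ is small. Lemma~\ref{lem:improve} improves this bound to $C_1\delta\ell$, which completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bm}}

The following computation is due to McRae and Boumal~\cite{MB24}.

\begin{lemma}\label{lem:tangent}
Let $S$ be second-order critical for~\eqref{eq:BM}, let $q=p+d-2$, and let $M$ be a symmetric matrix such that $M+A$ is block-diagonal. There is a matrix $\Sigma\succeq0$ with $\Sigma_{ii}=qI_d$ such that
\[
q\lag M,SS\T\rag\le\lag M,\Sigma\rag,\qquad\lag\cL,\Sigma\rag=2d\lag\cL,SS\T\rag-\frac14\sum_{i,j}w_{ij}\|S_i-S_j\|_F^4.
\]
\end{lemma}

\begin{proof}
Let $\Gamma\in\RR^{d\times p}$ be standard Gaussian. The direction $\dot S_i=\Gamma-S_i\Gamma\T S_i$ is tangent, and $\Sigma=\E\dot S\dot S\T$ has diagonal blocks $(p-2+d)I_d$. Since $\cC(S)-M$ is block-diagonal,
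\[
0\le\lag\cC(S),\Sigma-qSS\T\rag=\lag M,\Sigma-qSS\T\rag.
\]
Finally, $\E\|\dot S_i-\dot S_j\|_F^2=2d^2-2(\Tr S_iS_j\T)^2=2d\|S_i-S_j\|_F^2-\frac12\|S_i-S_j\|_F^4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bm}]
(a) Work on the event of Proposition~\ref{prop:complete}, change variables so that $G=Z$, and put $\delta=\|\Delta\|/n$. Let $S$ be second-order critical and $a=n^{-2}\sum_{i,j}\|S_i-S_j\|_F^2$. Apply Lemma~\ref{lem:tangent} with $M=\cL-\Delta$. Using $|\lag\Delta,\Sigma-qSS\T\rag|\le2qnd\|\Delta\|$ and Jensen's inequality, we get
\[
(q-2d)\frac a2+\frac{a^2}{4}\le2qd\delta=(q-2d)\,2d\delta+4d^2\delta.
\]
As $q\ge2d$, this forces $a\le4d\sqrt\delta$. Hence $\|S-ZS_j\|_F^2\le4dn\sqrt\delta$ for some $j$. We also have $\|\hG-Z\|_F^2\le d\delta n$. If $Q\in\St(d,p)$ minimizes the Frobenius norm of $U=S-\hG Q$, it follows that $\|U\|_F^2\le9dn\sqrt\delta$.

By the choice of $Q$, we have $\hG\T S=PQ$ with $0\preceq P\preceq nI$. Thus $\|\hG\T U\|_F\le\Tr(nI-P)=\frac12\|U\|_F^2$, and
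\[
\|Z\T U\|_F^2\le\big(\tfrac12\|U\|_F+\|\hG-Z\|\big)^2\|U\|_F^2\le7dn\sqrt\delta\,\|U\|_F^2.
\]
Next, test second-order criticality on a single block $\dot S_i=uv\T$, where $v$ is a unit vector with $S_iv=0$. As in~\cite{L20}, this shows that $\Lambda(S)\succeq0$. Since $\hG$ and $S$ are both critical,
\[
\lag\cC(\hG)+\cC(S),UU\T\rag=\big(f(\hG)-f(S)\big)+\big(f(S)-f(\hG)\big)=0.
\]
Combining these facts,
\[
\frac{\eps n}{8}\|U\|_F^2\le\lag\Lambda(\hG)+\Lambda(S),UU\T\rag=2\lag A,UU\T\rag\le16\,dn\sqrt\delta\,\|U\|_F^2.
\]
Since $d^2\delta\le c_\eps$, we conclude that $U=0$ when $c_\eps$ is small.

(b) Work on the event of Proposition~\ref{prop:graph} and change variables so that $\hG=Z$. Lemma~\ref{lem:tangent} with $M=\cC(\hG)$ gives
\[
q(1-8\eta)\lag\cL,SS\T\rag\le2d(1+8\eta)\lag\cL,SS\T\rag.
\]
For small $c$ we have $8\eta<(p-d-2)/(4p)\le(q-2d)/(q+2d)$. Hence $\lag\cL,SS\T\rag=0$, and all blocks of $S$ are equal.
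\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Suppose that $\hG\hG\T$ maximizes~\eqref{eq:SDP}, where $\hG\in O(d)^n$. The SDP is strictly feasible, so duality provides a block-diagonal $\Lambda\succeq A$ with $\Lambda\hG=A\hG$. In particular $\Lambda_{ii}\succeq I$, and $\hG_i=\PP((A\hG)_i)$. Fix a unit vector $u$, and put $y_i=G_i\T u$ and $s_i=\hG_i\T u$.

Both constructions contain three vertices, called hubs, with $u\T\Delta_{aa'}u=-\tau$ for distinct hubs $a,a'$. Test $\Lambda-A\succeq0$ on the three vectors $(e_a-e_{a'})\otimes u$ and add the results. This gives
\begin{equation}\label{eq:three}
\sum_au\T\Lambda_{aa}u\ge3\tau.
\end{equation}
We will show that the three vectors $s_a$ are nearly equal up to sign, and that
\begin{equation}\label{eq:two}
\sum_au\T\Lambda_{aa}u\approx-\tau\sum_{a\ne a'}\lag s_a,s_{a'}\rag=\tau\Big(3-\Big\|\sum_as_a\Big\|^2\Big)
\end{equation}
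up to a small multiple of $\tau$. A sum of three signs has modulus at least $1$, so the right side is at most about $2\tau$. This contradicts~\eqref{eq:three}.

\paragraph{Proof of (a).}
Set
\[
k=\lceil\log^2n\rceil,\qquad\tau=\frac{n}{(\log n)^{3/4}},\qquad\alpha=(1+\eps/2)^{-2},\qquad r_0=\sqrt{\frac{2\alpha\log n}{d}}.
\]
Let $\xi$ be $k^{-1/2}$ times a sum of $k$ independent uniform unit vectors. Since $r_0\to\infty$ and $r_0=o(\sqrt k)$, the moderate deviation principle~\cite[Theorem 3.7.1]{DZ} gives $\Pr(\xi_1>r_0)=e^{-(1+o(1))dr_0^2/2}=n^{-\alpha+o(1)}$. As $\|\xi\|\le\sqrt k$, the pigeonhole principle yields a deterministic $r\in[r_0,\sqrt k]$ with
\begin{equation}\label{eq:shell}
\Pr\big(r\le\|\xi\|\le r+1/\log n\big)\ge n^{-\alpha-o(1)}.
\end{equation}
Put $b=n/(r\sqrt k)$. Choose $m=\lceil n^{(1+\alpha)/2}\rceil$ disjoint groups, each with three hubs $a$ and $k$ further vertices $j$. Within each group let
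\[
\Delta_{aa'}=-\tau uu\T\quad(a\ne a'),\qquad\Delta_{aj}=\Delta_{ja}=b\,uu\T,
\]
and let all other blocks vanish. Then $\rho\le(1+o(1))n/r_0$ and $\|\Delta\|\le\sqrt3\,n/r_0+2\tau$, as required.

Call a group \emph{balanced} if each of its hubs satisfies $\|ny_a+b\sum_jy_j\|\le2n/\log n$. With $\xi=k^{-1/2}\sum_jy_j$, this happens if the event in~\eqref{eq:shell} occurs and each $y_a$ is within $1/\log n$ of $-\xi/\|\xi\|$. So each group is balanced with probability at least $n^{-\alpha-o(1)}$, independently of the others. With probability $1-o(1)$ some group is balanced, and we fix such a group.

Normalize $\hG$ so that $M=G\T\hG\succeq0$. From $f(\hG)\ge f(G)$ we get
\[
n\|nI-M\|\le n^2d-\|M\|_F^2\le12m(\tau+kb).
\]
Hence $\|nI-M\|\le n^{(1+\alpha)/2+o(1)}\le b$. A non-hub vertex $j$ of the group then has $\|(A\hG)_j-nG_j\|\le4b$, so $\|s_j-y_j\|\le8b/n$ by~\eqref{eq:polar}. The quantities $b$, $n/\log n$ and $kb^2/n=n/r^2$ are all $o(\tau)$. Since the group is balanced, each hub satisfies
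\[
\Lambda_{aa}\hG_a=(A\hG)_a=n(I-uu\T)G_a-\tau u\sum_{a'\ne a}s_{a'}\T+o(\tau).
\]
Multiplying by $u\T$ on the left and by $s_a$ on the right gives~\eqref{eq:two} with error $o(\tau)$. The same equation shows that $\|u\T\Lambda_{aa}\|=O(\tau)$. Since $\Lambda_{aa}$ is symmetric, $\|\Lambda_{aa}u\|=O(\tau)$ as well, and therefore $\|(I-uu\T)G_as_a\|=O(\tau/n)$. Thus $s_a=\pm y_a+o(1)$. The three vectors $y_a$ agree up to $o(1)$, which completes the contradiction.

\paragraph{Proof of (b).}
Use three hubs only, with $\Delta_{aa'}=\tau(I-2uu\T)$ for $a\ne a'$ and $\tau=Kn$. Then $\|\Delta\|=2Kn$, and $\Lambda_{aa}$ is within $n$ of $\sum_{a'\ne a}\Delta_{aa'}\hG_{a'}\hG_a\T$ in operator norm. This gives~\eqref{eq:two} with error at most $3\tau/K$.

For a unit vector $v\perp u$, test $\Lambda-A\succeq0$ on the vector equal to $v$ at each hub and zero elsewhere. We get $\sum_{a\ne a'}\lag\hG_a\T v,\hG_{a'}\T v\rag\ge6-3/K$, so $\|\hG_a\T v-\hG_{a'}\T v\|\lesssim K^{-1/2}$. Since $s_a\perp\hG_a\T v$, it follows that $|\lag s_a,\hG_{a'}\T v\rag|\lesssim K^{-1/2}$ for every such $v$. Hence $s_a=\pm s_{a'}+O(K^{-1/2})$. A large absolute constant $K$ gives the contradiction. \qed

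\subsection{Proof of Theorem~\ref{thm:hard}}

The noise will rotate most vertices by angles of order $n^{-1/4}$ and use this displacement to cancel the signal, in one direction, at $k$ special vertices. Those vertices then behave as free signs.

Let $B$ be the adjacency matrix of a graph on $\{1,\dots,k\}$. Let $m\ge k^7$ be an integer, $n=k+2m^4$ and $\tau=m^3$. Asymptotic notation refers to $m\to\infty$, uniformly in $k$. Indices $a,a'$ range over $1,\dots,k$, and $j$ ranges over the other vertices. Choose signs $\varsigma_j$ with sum zero, and an acute angle $\theta$ with $\sin\theta=2m/(m^2+1)$. Let $R_a=I$, and let $R_j$ be the rotation by $\varsigma_j\theta$ in the first two coordinates. Define $g,b\in\RR^{nd}$ by
\[
g_a=e_1,\quad g_j=0,\qquad b_a=0,\quad b_j=-\frac{n\varsigma_j}{2m^4\sin\theta}\,e_2.
\]
Then $Z\T b=0$, $R\T b=-ne_1$, $\|b_j\|=O(m)$ and $\|b\|=O(m^3)$. Padding $B$ with zeros, set
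\[
A=RR\T+gb\T+bg\T-\tau B\otimes e_1e_1\T.
\]
This matrix is rational, and $\Delta=A-ZZ\T$ has zero diagonal blocks. Since $\|R_j-I\|=O(1/m)$ and $Z\T b=0$, we have $\nu=O(km^3)$.

Let $f_0=n^2d-2nk$ and $\mu=\min_{x\in\{\pm1\}^k}x\T Bx\le0$. We claim that
\begin{equation}\label{eq:value}
\max_{S\in O(d)^n}f(S)=f_0-\tau\mu+o(\tau).
\end{equation}
Normalize $S$ so that $R\T S\succeq0$. Put $U=S-R$, $s_a=S_a\T e_1$, and
\[
D=\|U\|_F^2-\sum_a\|s_a-e_1\|^2\ge0.
\]
Then $R\T S=nI-\frac12U\T U$, and expanding $f$ gives
\begin{equation}\label{eq:expand}
f(S)=f_0-nD-\tau\sum_{a,a'}B_{aa'}\lag s_a,s_{a'}\rag+\frac14\|U\T U\|_F^2+2\sum_a\lag s_a,U\T b\rag.
\end{equation}
The choice $S_a=\diag(x_a,1,\dots,1)$ and $S_j=R_j$ has $D=0$ and $U\T b=0$. So the maximum is at least $f_0-\tau\mu\ge f_0$.

Now let $S$ be a maximizer. The last term in~\eqref{eq:expand} is at most
\[
2k\|b\|\sqrt D\le nD/4+O(k^2m^2)=nD/4+o(\tau).
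\]
Since $U\T U\preceq2nI$ and $\|U\|_F^2\le D+4k$, the term before it is at most $n(D+4k)/2$. The inequality $f(S)\ge f_0$ therefore gives $D=O(k)$. It follows that $\|U\T U\|_F^2=O(k^2)$, and a second use of~\eqref{eq:expand} gives $D=O(\tau k^2/n)=O(k^2/m)$. The last $d-1$ rows of $S_a$ are within $\sqrt D$ of those of $I$, so $s_a=x_ae_1+O(\sqrt D)$ for some signs $x_a$. Hence
\[
f(S)\le f_0-\tau x\T Bx+O(\tau k^3/\sqrt m)+o(\tau),
\]
which proves~\eqref{eq:value}.

For (a), let $B$ be a triangle. Then $\nu=O(n^{3/4})$, and the value of~\eqref{eq:P} is $f_0+2\tau+o(\tau)$. Append two zero columns to $R$. Replace the first rows of the three blocks $R_a$ by unit vectors in the new coordinates that sum to zero. The result lies in $\St(d,d+2)^n$ and has objective value $f_0+9+3\tau$. Hence the SDP is not tight for large $m$.

For (b), take $m=m_0k^{7+\lceil1/\eps\rceil}$ with a large integer constant $m_0$. The instance has polynomial size and $\nu\le n^{3/4+\eps}$. By~\eqref{eq:value}, its value to additive error $1$ determines the integer $\mu$, and therefore the maximum cut of the graph. \qed

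\subsection{Proof of Corollary~\ref{cor:random}}

For (a), condition on $W$ and apply Theorem~\ref{thm:main} with $\eps/2$ and $t=\sqrt{\log n}$. For (b), let $\pi$ be the failure probability under the joint law. Under the product of the marginals, the failure probability is at most $e^{-t}$. The data processing inequality for relative entropy then gives $I(G;\Delta)\ge\pi t-\log2$. \qed

\medskip
It remains to check the examples listed after the corollary. For Gaussian noise, $\|W\|\lesssim\sqrt{nd}$ and all block rows have norm at most $\sqrt{nd}+\sqrt d+2\sqrt{\log n}$ with probability $1-o(1)$. The law of $D_G\T WD_G$ does not depend on $G$, so the conclusion holds for each fixed signal.

Next let $d$ be fixed, and let the entries be i.i.d.\ up to symmetry, from a fixed law with mean zero, variance one and a finite fourth moment. Then $\|W\|\lesssim\sqrt{nd}$ with probability $1-o(1)$ by~\cite{BY88}. Each entry of the Gram matrix of a block row is a sum of $(n-1)d$ i.i.d.\ variables of finite variance. For every $\gamma>0$, it deviates from its mean by more than $\gamma n$ with probability $o(1/n)$~\cite{BK65}. A union bound gives the required row norms.

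Finally, each block row of a Hadamard matrix of order $nd$ has norm $\sqrt{nd}$. Deleting the diagonal blocks does not increase this norm, and it at most doubles the operator norm of the matrix.

\end{document}
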